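# Local convergence of a multi-step method with divided differences: worst-case errors under a center condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a derivative-free three-step method of Ostrowski type in a real Banach space. Argyros and George obtained a convergence ball for it from continuous differentiability and five majorant functions. We drop differentiability and keep only the center modulus $\omega_0$, together with the constants $\alpha,\beta$ that locate the nodes $x\pm F(x)$. A cancellation between consecutive substeps gives new explicit error bounds and a new radius. Suppose that $\alpha,\beta>1$, $|\alpha-\beta|\le2$, and that $\omega_0$ satisfies a mean value inequality, valid for $\omega_0(\sigma,\tau)=\delta+L(\sigma+\tau)/2$. Then, over all divided differences and all spaces with the 3.2 intersection property, the bounds are the exact worst-case errors in our ball, and this ball is the largest on which the error always decreases. For constant $\omega_0$ the bounds are exact over all Banach spaces. Under the same conditions, a periodic orbit bounds the radius of possibly nonmonotone convergence from above.

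*AMS Subject Classification:* 65J15, 65H10, 47J25.
*Keywords and phrases:* multi-step method, divided difference, local convergence, center condition, sharp error bound.

## 1. Introduction

Grau-Sánchez, Noguera and Amat [5], extending a scalar scheme of [3], considered the iteration

$$
\begin{aligned}
y_n&=x_n-A_n^{-1}F(x_n),\\
z_n&=y_n-B_n^{-1}F(y_n),\\
x_{n+1}&=z_n-B_n^{-1}F(z_n),
\end{aligned}\tag{1}
$$

with $u_n=x_n+F(x_n)$, $v_n=x_n-F(x_n)$, $A_n=[u_n,v_n;F]$ and $B_n=2[y_n,x_n;F]-A_n$, as a means of computing a solution $x^*$ of

$$F(x)=0.\tag{2}$$

Here $X$ is a real Banach space and $F\colon\Omega\subseteq X\to X$. A divided difference is any map $[\cdot,\cdot;F]\colon\Omega^2\to L(X)$ with $[x,y;F](x-y)=F(x)-F(y)$. We write $L(X)$ for the bounded linear operators, $B(x,t)$ and $\bar B(x,t)$ for open and closed balls, and $\ell_\infty^N$ for $\mathbb R^N$ with the maximum norm.

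In [5], order six is proved for smooth systems and the integral divided difference, and it is observed that another divided difference can lower the order to four. The work closest to ours is that of Argyros and George [1, Theorem 2.1]. For continuously differentiable $F$, they give a ball in which the error of (1) decreases at every step. Their data are five functions $\omega_0,\omega_1,\omega,\varphi_0,\varphi$ and two constants $\alpha,\beta$.

Later papers give convergence balls for related schemes under generalized continuity conditions [2, 11], or recover the order of such schemes from fewer derivatives [10]. Optimal radii are classical for Newton's method [4, 12, 13], but we know of no optimality result for (1).

We use only $\omega_0,\alpha,\beta$. As Hernández and Rubio [6] did for secant-like methods, we allow $\omega_0(0,0)>0$, which admits nondifferentiable operators. Estimating the substeps one at a time is not sharp, because $A_n$ occurs both in the first substep and, with a minus sign, in $B_n$. We therefore estimate $y_n-z_n$ directly. In spaces with the 3.2 intersection property [7, 8], which include those of both examples in [1], there is a further gain in the last substep. Under (3) and (20) below, a single problem in $\ell_\infty^6$ attains the resulting bounds for all three substeps.

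Section 2 contains the convergence theorem, Section 3 the extremal problems, and Section 4 three examples.

## 2. Local convergence

We begin with the scalar functions. Let $\alpha,\beta\ge0$. Let $\omega_0\colon[0,\infty)^2\to[0,\infty)$ be continuous and nondecreasing in each variable, with $\delta:=\omega_0(0,0)<1/3$. We assume that

$$\omega_0(\sigma,\tau)\ge\int_0^1\omega_0\big((1-\theta)\sigma+\theta\tau,\,(1-\theta)\sigma+\theta\tau\big)\,d\theta.\tag{3}$$

Equality holds for $\omega_0(\sigma,\tau)=\delta+L(\sigma+\tau)/2$. For upper bounds, (3) is no restriction: replacing $\omega_0$ by the larger of the two sides does not change its diagonal values.

All the following quantities depend on $t\ge0$, which we usually suppress. Put

$$w(\sigma)=\omega_0(\sigma t,\sigma t),\qquad \rho(\sigma)=\int_0^\sigma w(\theta)\,d\theta,\qquad m(\sigma,\tau)=\int_0^1w\big((1-\theta)\sigma+\theta\tau\big)\,d\theta,$$

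$$a=\omega_0(\alpha t,\beta t),\qquad g_1=\frac{a+\rho(1)}{1-a},\qquad b=\omega_0(g_1t,t),\qquad c=a+2b.$$

Let $[0,r_0)$ be the maximal interval on which $a<1$ and $c<1$. On it, define

$$q_1=\frac{a+\rho(1)}{1+a},\qquad q_2=\frac{a+b-\rho(g_1)}{1+a+b},\qquad q=\min\{q_1,q_2\},$$

$$E=\frac{q+\rho(g_1)}{1-c},\qquad g_2=cE+\rho(g_1)=E-q,\qquad \mu=\frac{g_1-q}2=\frac{g_1+g_2-E}2.$$

By (3), $m(g_1,1)\le b$. Hence $\rho(1)\le b$ and $\rho(g_1)\le bg_1\le b(a+b)/(1-a)\le a+b$. It follows that

$$0\le q\le g_1,\qquad q<1,\qquad 0\le\mu\le\min\{g_1,g_2\}.\tag{4}$$

Only $\mu\le g_2$ needs comment. For either value of $q$ we have $a+\rho(1)\le(1+a+b)q+\rho(g_1)$, so

$$g_1\le\frac{(1+c)q+2\rho(g_1)}{1-c}=q+2g_2.$$

The space $X$ has the *3.2 intersection property* (3.2.I.P.) if any three pairwise intersecting closed balls have a common point. This holds in $\ell_\infty^N$ and in $C(K)$, where $\max_i(f_i-r_i)$ is a common point of pairwise intersecting balls $\bar B(f_i,r_i)$. Define

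$$
\Delta=\begin{cases}\rho(g_1)+\rho(g_2)-2\rho(\mu)&\text{if $X$ has the 3.2.I.P.},\\[2pt]
\min\{\rho(g_1)+\rho(g_2),\ m(g_1,g_2)E\}&\text{otherwise},\end{cases}\tag{5}
$$

and

$$g_3=\frac{c\,(cE+\Delta)}{1-c}+\rho(g_2).$$

The functions $g_1,g_2,g_3$ are continuous and nondecreasing in $t$. This is clear for $a,g_1,b,c$. For $E$, and hence for $g_2$, it follows from

$$(1-c)E=\min\Big\{1-\frac{1-\rho(1)}{1+a}+\rho(g_1),\ \frac{a+b}{1+a+b}\big(1+\rho(g_1)\big)\Big\}.\tag{6}$$

The second expression in (5) is then nondecreasing. The first equals $\int_\mu^{g_1}w+\int_\mu^{g_2}w$, so it increases with $w$. Its partial derivatives in $g_1,g_2,E$ are $w(g_1)-w(\mu)$, $w(g_2)-w(\mu)$ and $w(\mu)$, which are nonnegative on the convex set $0\le\mu\le\min\{g_1,g_2\}$.

At $t=0$ we have $q=q_2$, and both expressions in (5) equal $\delta E$. We require

$$g_3(0)=\frac{8\delta^3(4-7\delta+9\delta^2)}{(1-\delta)(1+2\delta)(1-3\delta)^2}<1,\quad\text{that is,}\quad\delta<\delta^*=0.1980\ldots\tag{7}$$

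The radius is

$$r=\sup\{t\in[0,r_0):g_3(t)<1\}\in(0,\infty].\tag{8}$$

If $r_0<\infty$, then $c\to1$ and $g_3\to\infty$ as $t\to r_0$, because (6) is nondecreasing and is positive when $c>0$. Thus a finite $r$ satisfies $r<r_0$ and $g_3(r)=1$.

**Theorem 2.1.** *Assume (3) and (7), and let $0<R\le r$ be finite. Let $x^*\in\Omega$ solve (2), and let $P\in L(X)$ be invertible. Suppose that*

$$\|P^{-1}([x,y;F]-P)\|\le\omega_0(\|x-x^*\|,\|y-x^*\|)\qquad(x,y\in\Omega),\tag{9}$$

*that*

$$\|x+F(x)-x^*\|\le\alpha\|x-x^*\|,\qquad\|x-F(x)-x^*\|\le\beta\|x-x^*\|\tag{10}$$

*for $x\in B(x^*,R)$, and that $B(x^*,R^*)\subseteq\Omega$, where $R^*=R\max\{1,\alpha,\beta,g_1(R),g_2(R)\}$.*

*Then for every $x_0\in B(x^*,R)$ method (1) is well defined, and $\{x_n\}$ stays in $B(x^*,R)$ and converges to $x^*$. With $t_n=\|x_n-x^*\|$,*

$$\|y_n-x^*\|\le g_1(t_n)t_n,\qquad\|z_n-x^*\|\le g_2(t_n)t_n,\qquad t_{n+1}\le g_3(t_n)t_n.\tag{11}$$

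*If $\omega_0(R_1,0)<1$ or $\omega_0(0,R_1)<1$, then (2) has no other solution in $\Omega\cap\bar B(x^*,R_1)$.*

*Proof.* If $x_0=x^*$, then $A_0=[x^*,x^*;F]$ is invertible by (9), $y_0=x^*$ and $B_0=A_0$, so the iteration is stationary. Let $t=t_0>0$. Our treatment of one iteration uses only $t<r_0$, condition (9), condition (10) at $x_0$, and the inclusion $\bar B(x^*,Mt)\subseteq\Omega$ with $M=\max\{1,\alpha,\beta,g_1(t),g_2(t)\}$.

*Rescaling.* Put

$$G(\xi)=t^{-1}P^{-1}F(x^*+t\xi),\qquad H(\xi)=G(\xi)-\xi.$$

Let $x,u,v,y,z,x^+$ be the images of $x_0,u_0,v_0,y_0,z_0,x_1$ under $p\mapsto(p-x^*)/t$. Then $\|x\|=1$ and $H(0)=0$.

Apply (9) to the pieces of a partition of a segment, use convexity of the norm, and let the mesh tend to zero. This gives

$$\|H(\xi)-H(\eta)\|\le m(\sigma,\tau)\|\xi-\eta\|\qquad(\|\xi\|\le\sigma\le M,\ \|\eta\|\le\tau\le M).\tag{12}$$

In particular $\|H(\xi)\|\le\rho(\sigma)$. Moreover, the right side of (12) is at most $|\rho(\sigma)-\rho(\tau)|$ when $\|\xi-\eta\|\le|\sigma-\tau|$.

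*First substep.* The operator $S=P^{-1}A_0-I$ satisfies $\|S\|\le a<1$ by (9) and (10). So $A_0$ is invertible, and $(I+S)(x-y)=x+H(x)$, that is,

$$y=S(x-y)-H(x).\tag{13}$$

Hence $\|y\|\le a(1+\|y\|)+\rho(1)$, and $\|y\|\le g_1$.

*Second substep.* The operator $T=P^{-1}[y_0,x_0;F]-I$ satisfies

$$\|T\|\le b,\qquad T(x-y)=H(x)-H(y).\tag{14}$$

Thus $C=2T-S=P^{-1}B_0-I$ has norm at most $c<1$, and $B_0$ is invertible. With $d=y-z$, the second substep reads

$$z=Cd-H(y),\qquad\text{so that}\qquad\|z\|\le c\|d\|+\rho(g_1).\tag{15}$$

Subtract (15) from (13), and then use (14). The terms $Sy$ cancel, and we obtain two identities:

$$d=S(x-z)-2Td-H(x)+H(y),\qquad d=(S-T)(x-z)-Td.\tag{16}$$

Insert the bound $\|x-z\|\le1+c\|d\|+\rho(g_1)$. Since $1-ac-2b=(1+a)(1-c)$, the first identity gives

$$(1+a)(1-c)\|d\|\le a+\rho(1)+(1+a)\rho(g_1).$$

Since $1-(a+b)c-b=(1+a+b)(1-c)$, the second gives

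$$(1+a+b)(1-c)\|d\|\le(a+b)\big(1+\rho(g_1)\big).$$

By (6) and (15),

$$\|y-z\|\le E,\qquad\|z\|\le g_2.\tag{17}$$

*Third substep.* We claim that

$$\|H(y)-H(z)\|\le\Delta.\tag{18}$$

For the second expression in (5), this follows from (12) and (17) in any space. Suppose that $X$ has the 3.2.I.P. By (4) and (17), the balls $\bar B(0,\mu)$, $\bar B(y,g_1-\mu)$ and $\bar B(z,g_2-\mu)$ intersect pairwise. Let $p$ be a common point. By (12),

$$\|H(y)-H(p)\|\le\rho(g_1)-\rho(\mu),\qquad\|H(z)-H(p)\|\le\rho(g_2)-\rho(\mu),$$

and (18) follows.

Put $f=z-x^+$. The third substep and (15) give

$$(I+C)f=z+H(z)=Cd+H(z)-H(y),\qquad x^+=Cf-H(z).\tag{19}$$

Therefore $\|f\|\le(cE+\Delta)/(1-c)$ and $\|x^+\|\le c\|f\|+\rho(g_2)\le g_3$.

*Conclusion.* We have proved (11) for $n=0$. Since $g_3$ is nondecreasing and $g_3(t_0)<1$, induction gives (11) for all $n$, and $t_n\le g_3(t_0)^nt_0\to0$.

Finally, let $y^*\in\Omega\cap\bar B(x^*,R_1)$ solve (2). By (9), one of $[y^*,x^*;F]$ and $[x^*,y^*;F]$ is invertible. Both annihilate $y^*-x^*$, so $y^*=x^*$. ∎

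**Remark 2.2.**

(a) Estimating each substep separately amounts to using $\|d\|\le\|y\|+\|z\|$ in (15). This gives the formula for $g_2$ with $g_1$ in place of $q$, whereas $q\le g_1(1-a)/(1+a)$.

(b) If $\omega_0(t,t)=O(t^\nu)$ with $\nu>0$, the definitions give $g_i(t)=O(t^{i\nu})$. The order of convergence is then at least $1+3\nu$. For $\omega_0(\sigma,\tau)=L(\sigma+\tau)/2$ and $\gamma=(\alpha+\beta)/2$,

$$g_3(t)\sim(\gamma+\tfrac12)(\gamma+1)^2(Lt)^3\qquad(t\to0).$$

So (11) gives order four. With Lipschitz moduli, the estimates of [1] give order two.

(c) For $P=F'(x^*)$, condition (9) is condition (12) of [1], and (10) follows from the bounds on $I\pm[x,x^*;F]$ assumed there. We do not use differentiability, the condition $\omega_0(0,0)=0$, or conditions (13)–(16) of [1]. When those further moduli are known, one may take the smaller of the two error bounds.

In doing so, the second argument of $\omega_1$ in the function $g_1$ of [1] should be read as $\beta t$. In [1, (24)], $\|v_0-x^*\|$ is replaced by $\|F(x_0)\|$, which is not valid in general. For $F(x)=\varepsilon(x+x^2/2)$ on $\mathbb R$, the printed bound for $|y_0|$ is $O(\varepsilon x_0^2)$, while $y_0=x_0^2/(2+2x_0)$ for every $\varepsilon>0$.

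## 3. Optimality

Throughout this section we assume (3), $\delta<1/3$ and

$$\alpha>1,\qquad\beta>1,\qquad|\alpha-\beta|\le2,\tag{20}$$

and $\Delta$ is the first expression in (5). The last inequality in (20) always holds for the smallest constants in (10).

A *problem* consists of an operator $F$ with $F(0)=0$, a divided difference and an invertible $P$, satisfying (9) and (10) on a ball $\Omega$ centered at $x^*=0$. In both theorems below, the radius of $\Omega$ may be any sufficiently large number.

**Theorem 3.1.** *Let $0<t<r_0$ and $g_3(t)\le1$. There are a problem in $\ell_\infty^6$ and a point $x_0$ with*

$$\|x_0\|=t,\qquad\|y_0\|=g_1(t)t,\qquad\|z_0\|=g_2(t)t,\qquad\|x_1\|=g_3(t)t.$$

*Consequently:*

1. *At such $t$, the bounds $g_1,g_2$ are best possible over all Banach spaces, and $g_3$ is best possible over the spaces with the 3.2.I.P.*
2. *If (7) holds, $r$ is the largest radius such that $0<\|x_0-x^*\|<r$ implies $\|x_1-x^*\|<\|x_0-x^*\|$ for all problems in spaces with the 3.2.I.P.*
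3. *For constant $\omega_0=\delta\le\delta^*$, all three bounds are best possible over all Banach spaces. At $\delta=\delta^*$ the error need not decrease.*

*Proof.* We work in the rescaled variables of Section 2.

*Building problems.* Call a scalar or vector function $h$ on $\ell_\infty^N$ *admissible* if

$$\|h(\xi)-h(\eta)\|\le m(\|\xi\|,\|\eta\|)\,\|\xi-\eta\|\qquad\text{for all }\xi,\eta.$$

A map into $\ell_\infty^N$ is admissible when its coordinates are. Scalar admissibility is preserved by maxima, by adding constants, by multiplying by numbers in $[-1,1]$, and by composing with coordinate projections.

Write $s^\pm=\max\{\pm s,0\}$ for real $s$. The functions $\rho(\xi_i^\pm)$ are admissible, and so is

$$\psi_p(\xi)=2\rho\Big(\frac{\|\xi\|+\|p\|-\|\xi-p\|}2\Big)-\rho(\|\xi\|)$$

for each fixed $p$. By convexity of the norm, it suffices to check that their derivatives along a unit speed segment are bounded almost everywhere by $w(\|\xi\|)$. This is clear for $\rho(\xi_i^\pm)$. For $\psi_p$, put $n=\|\xi\|$, $l=\|\xi-p\|$ and $k=(n+\|p\|-l)/2\in[0,n]$. The derivative is $-(w(n)-w(k))n'-w(k)l'$, whose modulus is at most $w(n)$.

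Given an admissible $H$ with $H(0)=0$ and an invertible $P$, put $G(\xi)=\xi+H(\xi)$ and $F(t\xi)=tPG(\xi)$. Call an operator $K$ *permitted* at $(\xi,\eta)$ if

$$K(\xi-\eta)=H(\xi)-H(\eta),\qquad\|K\|\le\omega_0(t\|\xi\|,t\|\eta\|).$$

By (3) and the Hahn–Banach theorem, a permitted operator of rank at most one exists at each pair. Any choice of permitted operators defines a divided difference $[t\xi,t\eta;F]=P(I+K)$ satisfying (9). We therefore need to specify $K$ only at $(u,v)$ and $(y,x)$.

*Scalar inequalities.* By (6), $(1-c)E\ge a/(1+a)$. So $g_3\le1$ implies

$$c^2a\le(1+a)(1-c)^2.\tag{21}$$

If $1-c<a^2$, then (21) gives $c^2a<(1-a^2)a^2<ca^2$, contrary to $c\ge a$. Hence $c\le1-a^2$, and

$$g_1+q_1=\frac{2(a+\rho(1))}{1-a^2}\le2.\tag{22}$$

Put $\zeta=a-(1+a)q$. We claim that

$$-\rho(1)\le\zeta\le\rho(1),\qquad0\le\rho(g_1)-\zeta\le b(1-q).\tag{23}$$

The first and last of these four inequalities say that $q\le q_1$ and $q\le q_2$, so one of them is an equality. If it is the first, the two middle inequalities are immediate. If it is the last, it remains to check that $\rho(g_1)-\rho(1)\le b(1-q)$. The left side is $m(g_1,1)(g_1-1)$, where $m(g_1,1)\le b$ and $g_1-1\le1-q$ by (22). This proves (23).

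Choose $\theta\in[0,1]$ with $\rho(g_1)-\zeta=\theta b(1-q)$, and put $\lambda(\xi)=\theta\xi_2+(1-\theta)\xi_3$.

*The operator.* For $\xi\in\ell_\infty^6$ write $\xi'=(\xi_1,\xi_2)\in\ell_\infty^2$. Set

$$x=(1,1,q,0,1,1),\qquad y=(-g_1,q,q,a(1-q),0,0).$$

Then $\|x\|=\|x'\|=1$, $\|y\|=\|y'\|=g_1$ and $\|x'-y'\|=1+g_1$. In the manner of McShane's extension formula [9], define on $\ell_\infty^2$

$$\psi=\max\{\psi_{y'},\ \psi_{x'}-\rho(1)+\zeta\}.$$

By (23), $\psi(0)=0$, $\psi(x')=\zeta$ and $\psi(y')=\rho(g_1)$. Let

$$H(\xi)=\big(\rho(\xi_1^+),\ \psi(\xi'),\ \psi(\xi'),\ -\rho(\xi_2^-),\ 0,\ 0\big).$$

For $\varepsilon>0$, define an invertible operator $P$ by

$$(P\xi)_i=\varepsilon\big(\xi_i-G_i(x)\xi_5\big)\ \ (i\le4),\qquad(P\xi)_5=(\alpha-1)\xi_5,\qquad(P\xi)_6=(1-\beta)\xi_6.$$

Condition (10) holds in coordinates 5 and 6, because (20) gives $|2-\alpha|\le\beta$ and $|2-\beta|\le\alpha$. In the other coordinates, $(PG(\xi))_i=O(\varepsilon\|\xi\|)$ on bounded sets. Since $\alpha,\beta>1$, condition (10) holds on $\Omega$ for small $\varepsilon$.

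*The iteration.* Start at $x_0=tx$. Then $PG(x)=(0,0,0,0,\alpha-1,1-\beta)$, so $\|u\|=\alpha$, $\|v\|=\beta$ and $H(u)=H(v)$. Define

$$S\xi=a(-\xi_1,\xi_2,\xi_2,\xi_2,0,0),\qquad T\xi=\Big(\frac{\rho(1)\,\xi_1}{1+g_1},\,-b\lambda(\xi),\,-b\lambda(\xi),\,-b\xi_3,\,0,\,0\Big).$$

We have $\|S\|\le a$ and $S(u-v)=0$, so $S$ is permitted at $(u,v)$. Substitution shows that $y$ solves (13), so it is the result of the first substep. Next, $\|T\|\le b$ and

$$T(x-y)=\big(\rho(1),\,\zeta-\rho(g_1),\,\zeta-\rho(g_1),\,0,0,0\big)=H(x)-H(y),$$

so $T$ is permitted at $(y,x)$. The two pairs differ because $v\ne x$, and we use $S$ and $T$ at them.

Rows 2 and 3 of $C=2T-S$ coincide. If $\xi_2=\xi_3$, then $(C\xi)_i=-c\xi_2$ for $i=2,3,4$. Equation (15) therefore gives $z_2=z_3=-c(q-z_2)-\rho(g_1)$, that is, $z_2=-g_2$. Together with (17), this yields

$$\|z\|=\|z'\|=g_2,\qquad\|y'-z'\|=E,\qquad\|x'-z'\|=1+g_2.$$

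Hence $\psi(z')=2\rho(\mu)-\rho(g_2)$. By (19), $f_2=f_3$ and

$$(1-c)f_2=-g_2+2\rho(\mu)-\rho(g_2)=-(cE+\Delta).$$

The fourth coordinate of $x^+$ is thus $-cf_2+\rho(g_2)=g_3$. By the upper bound of Section 2, $\|x^+\|=g_3$.

Assertion 1 follows at once. For assertion 2, take $t=r$ when $r$ is finite. For assertion 3, note that when $\omega_0$ is constant, both expressions in (5) equal $\delta E$ and $g_3\equiv g_3(0)$. ∎

**Remark 3.2.** If $\delta=0$, the bounds cannot be lowered by requiring, as in [1], that $F$ be continuously differentiable and $P=F'(x^*)$.

To see this, regard $H$ as a function of $\xi'$, and let $H_k(\xi')$ be the average of $H(Q\xi')$ over matrices $Q$. Use smooth probability densities, compactly supported in $\{\|Q\|<1\}$, whose supports shrink to $I$. Each $H_k$ is admissible and is smooth for $\xi'\ne0$. It is $C^1$ with $H_k'(0)=0$, because $w(0)=0$. Also $H_k\to H$ locally uniformly.

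Define $P$ from $H_k$ as above. Then $S$ is still permitted, and the first substep gives points $y^{(k)}\to y$. If $b=0$, then $y^{(k)}=y$ and $T=0$ is still permitted. If $b>0$, then $g_1>0$ and $\|T(x-y)\|\le b<b\|x-y\|$. Fix $\kappa\in(0,1)$, and add to $(1-\kappa)T$ a rank one operator of least norm so that the sum $T_k$ satisfies $T_k(x-y^{(k)})=H_k(x)-H_k(y^{(k)})$. Then

$$\limsup_k\|T_k\|<b,\qquad\limsup_k\|T_k-T\|\le2\kappa b.$$

So $T_k$ is permitted for large $k$. Letting $k\to\infty$ and then $\kappa\to0$, we approach all three bounds.

The next theorem gives a distance at which convergence itself can fail. Put

$$\bar q=\min\Big\{q_1,\ \frac{a+b}{1+a+b}\Big\}.$$

**Theorem 3.3.** *Suppose that $t\in(0,r_0)$ satisfies*

$$c^2\bar q=(1-c)^2.\tag{24}$$

*Then there are a problem in $\ell_\infty^{12}$ and a point $x_0$ with $\|x_0\|=t$ and $x_2=x_0\ne x_1$. If $\delta=0$, the operator $F$ is continuously differentiable and $P=F'(0)$.*

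*Proof.* Since $\bar q\ge a/(1+a)$, inequalities (21) and (22) hold, and $g_1\le2$. By the definition of $\bar q$, there are $\nu,\theta\in[0,1]$ with

$$(1+a)\bar q-a=\nu\rho(1)=\theta b(1-\bar q).$$

Put $\lambda(\xi)=\theta\xi_2+(1-\theta)\xi_3$, $k=a+2\rho(1)/(1+g_1)\le c$ and $\kappa=k/(1+k)<1/2$. Write $\ell_\infty^{12}=\ell_\infty^6\times\ell_\infty^6$, and let $J$ exchange the two blocks. Take

$$x=(p,\tilde p),\qquad p=(1,1,\bar q,1,1,1),\qquad\tilde p=(-g_1\kappa^2,1,1,0,0,0),$$

so that $\|x\|=1$. Let $H$ act on each block by

$$\eta\mapsto\rho(\eta_4^+)\,(1,-\nu,-\nu,0,0,0).$$

This map is admissible. If $\delta=0$, it is $C^1$ with $H'(0)=0$.

Let $P$ multiply coordinates 5 and 11 by $\alpha-1$, and coordinates 6 and 12 by $1-\beta$. In the remaining coordinates put

$$(P\xi)_i=\varepsilon\big(\xi_i-G_i(x)\xi_5-G_i(Jx)\xi_{11}\big).$$

Both $H$ and $P$ commute with $J$. As before, (10) holds for small $\varepsilon$, $\|u\|=\alpha$, $\|v\|=\beta$, and $u-v$ is supported on coordinates 5 and 6. Define

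$$S\xi=a\big((-\xi_1,\xi_2,\xi_2,0,0,0),\ \xi_3p\big),$$

$$T\xi=\Big(\Big(\frac{\rho(1)\,\xi_1}{1+g_1},-b\lambda(\xi),-b\lambda(\xi),0,0,0\Big),\ -b\xi_3p\Big).$$

Then $S$ is permitted at $(u,v)$, and the solution of (13) is $y=((-g_1,\bar q,\bar q,0,0,0),0)$. We have $\|y\|=g_1$, $H(y)=0$ and $T(x-y)=H(x)$, so $T$ is permitted at $(y,x)$.

With $s=c\bar q/(1-c)$, equation (15) gives

$$z=\big((-g_1\kappa,-s,-s,0,0,0),\ -sp\big),\qquad H(z)=0.$$

By (19) and (24), $f_2=f_3=-s/(1-c)$ and $-cf_2=1$. The first coordinate of $x^+$ is $\kappa z_1$. Hence $x^+=Cf=(\tilde p,p)=Jx$.

Finally, use $JSJ$ at $(Ju,Jv)$ and $JTJ$ at $(Jy,Jx)$. The four prescribed pairs are distinct, since $v,x,Jv,Jx$ are distinct. By symmetry, the next iteration takes $Jx$ back to $x$. ∎

**Remark 3.4.** Assume (7), and let $\bar r$ be a solution of (24). Over the spaces with the 3.2.I.P., the largest radius that guarantees convergence, monotone or not, lies in $[r,\bar r]$. We do not determine it exactly. For constant $\omega_0=\delta$, equation (24) reduces to $3\delta^2+4\delta=1$. So convergence is guaranteed for $\delta<0.1980\ldots$ and can fail at $\delta=(\sqrt7-2)/3=0.2152\ldots$

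For nonconstant $\omega_0$ and arbitrary Banach spaces, the worst-case value of $t_1/t_0$, in the range of Theorem 3.1, lies between the two versions of $g_3$. These differ by at most $2c\rho(\mu)/(1-c)$.

All our optimality statements concern the class described by $\omega_0,\alpha,\beta$. Better bounds may hold in a particular space, for a particular divided difference, or when further moduli are known.

## 4. Numerical Examples

In the first two examples, $x^*=0$, $P=F'(0)=I$ and $[x,y;F]=\int_0^1F'(y+\theta(x-y))\,d\theta$. Condition (9) holds with $\omega_0(\sigma,\tau)=L(\sigma+\tau)/2$, so

$$a=\frac{\alpha+\beta}2Lt,\qquad\rho(\sigma)=\frac{Lt\sigma^2}2,\qquad b=\frac{Lt(1+g_1)}2.$$

The radii below are rounded solutions of the corresponding scalar equations.

**Example 4.1** ([1, Example 3.1]). On the closed unit ball of $\ell_\infty^3$, let

$$F(\xi)=\Big(e^{\xi_1}-1,\ \frac{e-1}2\xi_2^2+\xi_2,\ \xi_3\Big),\qquad L=e-1.$$

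With the constants $\alpha=\beta=1+(1+e^{1/L})/2$ used in [1], we obtain the following values.

| Quantity | Value |
|---|---|
| Radius reported in [1] | 0.0578 |
| Radius from (9) and (10), estimating each substep separately | 0.0797 |
| $r$, with the second expression in (5) | 0.0879 |
| $r$, with the 3.2.I.P. | 0.0880 |
| Solution $\bar r$ of (24) | 0.0901 |

By Theorem 3.3, no convergence theorem based only on these $\omega_0,\alpha,\beta$ can enlarge our radius by $3\%$.

For this particular $F$ the constants can be improved. Since $\|F(x)-x\|\le L\|x\|^2/2$, condition (10) holds with $\alpha=2.12$ and $\beta=0.12$ whenever $L\|x\|\le0.24$. These constants give $Lr\approx0.2357$, so $r\approx0.137$.

**Example 4.2** ([1, Example 3.2]). On $C[0,1]$, let

$$(\mathcal Kx)(s)=\int_0^1\big(\min\{s,\tau\}-s\tau\big)\,x(\tau)\,d\tau,\qquad F(x)=x-\tfrac12\mathcal K(x^2).$$

Here $L=\|\mathcal K\|=1/8$. The constants $\alpha=2.12$ and $\beta=0.12$ are again valid for $L\|x\|\le0.24$. With $\Omega=C[0,1]$, Theorem 2.1 gives $r\approx1.886$. If $\Omega$ is restricted to the unit ball, as in [1], it applies with $R=1/2.12\approx0.472$. The radius reported in [1] is $0.1214$.

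**Example 4.3.** On $\Omega=C[0,1]$, let $F(x)=x-1.58\,\mathcal K|x|$. This operator is not differentiable at $x^*=0$, so the theorems of [1] and [5] do not apply. Put $[x,y;F]h=h-1.58\,\mathcal K(\vartheta h)$, where $\vartheta=(|x|-|y|)/(x-y)$ at points with $x\ne y$, and $\vartheta=0$ elsewhere.

Conditions (9) and (10) hold with $P=I$, $\omega_0\equiv\delta=0.1975$, $\alpha=2+\delta$ and $\beta=\delta$. Since $\delta<\delta^*$, we have $r=\infty$, and (1) converges from every starting point. Estimating the substeps separately would require $32\delta^3<(1-\delta)(1-3\delta)^2$, which already fails at $\delta=0.178$.
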